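\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\QM}[1]{\operatorname{QM}[#1]}
\newcommand{\St}[1]{\operatorname{St}[#1]}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

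\begin{document}

\title[Positivstellens\"atze with Stokes identities]
{Positivstellens\"atze and Moment Problems\\ with Stokes Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies certificates for the positivity of an integral whose integrand may change sign. Let $q$ be a nonconstant real polynomial on $\R^m$, and call the connected components of $\{q\ne0\}$ its cells. Integration by parts against $|q|^s$, continued to $s=0$, gives an explicit linear space $\St q$ of polynomials that integrate to zero over every bounded cell.

The main result is a Positivstellensatz for integrals: a polynomial $f$ has positive integral over every bounded cell if and only if it is a nonzero sum of squares modulo $\St q$. The hypersurface $q=0$ may have arbitrary singularities, and no archimedean condition is needed. If $f$ has coefficient norm at most $1$ and its integrals are at least $\eps\in(0,1]$, there is a certificate of degree $O(1+\deg f+\log(1/\eps))$. The implied constant depends on $q$, and the logarithm cannot be improved in general.

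On the dual side, a positive semidefinite multisequence that annihilates $\St q$ is the moment sequence of a nonnegative combination of the Lebesgue measures of the bounded cells. The truncated statement holds with exponentially small error.

As an application, we obtain semidefinite upper and lower bounds that converge exponentially to the volume, and to each Lebesgue moment, of every compact basic semialgebraic set. With the ordinary Stokes constraints $\int\dv(qV)=0$, a single corner limits the rate to a polynomial one. For quantifier sets of this kind that are closures of their interiors, and an archimedean description of the ambient set, we also obtain a Positivstellensatz with universal quantifiers that does not take the moments of the quantifier set as input.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A classical Positivstellensatz proves a pointwise inequality by a polynomial identity. Hu, Klep and Nie \cite{HKN} showed that universal quantifiers can be handled by adding one operation, integration. Under archimedean and Carleman hypotheses, a polynomial $f$ that is positive on $\{x: g_j(x,y)\ge0\ \ \forall y\in Q,\ \forall j\}$ can be written as
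\begin{equation}\label{eq:HKN}
f(x)=\sigma(x)+\sum_j\int\tau_j(x,y)g_j(x,y)\,\dd\nu(y).
\end{equation}
Here $\sigma$ and the $\tau_j$ are sums of squares (SOS), and $\nu$ is a measure with support $Q$. A matrix version is given in \cite{GW}.

To find or check \eqref{eq:HKN}, one needs the moments of $\nu$. In \cite{HKN} they are either given by formulas or replaced by sample averages. For the Lebesgue measure on a semialgebraic set defined over $\mathbb Q$, they are periods, such as $\pi$. Thus the integral is the one step of the certificate that is not algebraic. This suggests two questions. Is there a Positivstellensatz for the inequality $\int f\,\dd\nu>0$ itself? Which algebraic conditions single out the moments of $\nu$, and how accurately do finitely many of them do so?

Let $q\in\R[y]$ be nonconstant, where $y=(y_1,\ldots,y_m)$. A \emph{cell} of $q$ is a connected component of $\{y\in\R^m:q(y)\ne0\}$. There are finitely many cells. If
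\begin{equation}\label{eq:ordinary}
f=\sigma+\dv(qV)
\end{equation}
with $\sigma$ SOS and $V$ a polynomial vector field, then $f$ has nonnegative integral over each bounded cell. We call $\dv(qV)$ an \emph{ordinary Stokes polynomial}. The certificate \eqref{eq:ordinary} is incomplete, because it forces $f\ge0$ at each real point where $q$ and $\nabla q$ vanish. Allowing all vector fields tangent to $q=0$ does not repair this (Example~\ref{ex:singular}).

We repair it by integrating by parts against $|q|^s$, with $s$ an indeterminate. For $k\in\N$, let $\St q_k$ be the space of all polynomials $F(0,y)$, where $F\in\R[s,y]$ has degree at most $k$ and satisfies
\begin{equation}\label{eq:St}
q^{k+1}F=q\,\dv V+(s-k)\,V\cdot\nabla q
\end{equation}
for some $V\in\R[s,y]^m$ of degree at most $k(1+\deg q)$. Derivatives are taken in $y$. Formally, \eqref{eq:St} says that $Fq^s=\dv(q^{s-k}V)$. Replacing $V$ by $qV$ shows that these spaces increase with $k$, and we denote their union by $\St q$. Its elements integrate to zero over each bounded cell (Lemma~\ref{lem:sound}). Since \eqref{eq:St} is linear in $(F,V)$, it can be imposed in a semidefinite program (SDP).

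\subsection*{Contributions}
The first contribution is the following Positivstellensatz. We write $\|f\|$ for the sum of the absolute values of the coefficients of $f$.

\begin{theorem}\label{thm:main}
Let $q\in\R[y]$ be nonconstant.
\begin{enumerate}[(i)]
\item A polynomial $f$ has positive integral over every bounded cell of $q$ if and only if $f=\sigma+e$ with $\sigma$ a nonzero SOS polynomial and $e\in\St q$.
\item There is a constant $\kappa=\kappa(q)$ with the following property. Let $0<\eps\le1$, $\deg f\le d$ and $\|f\|\le1$, and suppose that $f$ has integral at least $\eps$ over every bounded cell. Then $f=\sigma+e$ with $\sigma$ SOS of degree at most $k$ and $e\in\St q_k$, whenever
\[
k\ \ge\ \kappa\,\big(1+d+\log(1/\eps)\big).
\]
\end{enumerate}
\end{theorem}

The real zero set of $q$ may be singular or unbounded, and $\sigma$ is a plain sum of squares of polynomials. The order $\log(1/\eps)$ is already necessary for $q=1-y^4$ (Example~\ref{ex:sharp}). We deduce the theorem from a result on regular holonomic systems, Theorem~\ref{thm:general}. That result also gives SOS representatives for top de Rham classes with positive real periods on smooth affine hypersurfaces (Corollary~\ref{cor:deRham}).

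The second contribution concerns moment problems. A multisequence has a positive semidefinite moment matrix and annihilates $\St q$ exactly when it is represented by a nonnegative combination of the Lebesgue measures of the bounded cells. If the conditions hold only up to order $k$, then the moments of any fixed degree are exponentially close to those of such a measure, relative to the total mass. See Theorems~\ref{thm:full} and~\ref{thm:trunc} and Corollary~\ref{cor:moment}.

The third contribution is to integration and semi-infinite optimization. For every compact basic semialgebraic set $Q$ and every polynomial $f$, we give SDP upper and lower bounds for $\int_Qf\,\dd y$ whose error decays exponentially in the relaxation order (Theorem~\ref{thm:volume}). Ordinary Stokes polynomials give this rate when $Q$ is cut out by one polynomial with no complex singular zero. They cannot give it when $Q$ has a corner (Proposition~\ref{prop:ordinary}). Finally, suppose that $Q$ is the closure of its interior and that $x$ obeys archimedean constraints. Then Theorem~\ref{thm:UQ} replaces \eqref{eq:HKN} by a certificate that uses only the moments of a cube.

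Moment-SOS bounds for volumes were introduced by Henrion, Lasserre and Savorgnan \cite{HLS}. Stokes constraints were added by Lasserre \cite{Las17}, and they are studied further in \cite{TLH,HIM}. The convergence rates known to us \cite{KH,STL} are at best polynomial, and the rate with Stokes constraints assumes a smooth boundary.

The use of $q^s$ is classical. It goes back to Bernstein \cite{Ber}. It is used to integrate over semialgebraic domains in \cite{Oaku} and to derive relations among Feynman integrals in \cite{BBKP}. Holonomic recurrences for moments appear in \cite{BJL}. Zeng \cite{Zeng} combined integration by parts with semidefinite positivity for Feynman integrals and observed rapid convergence numerically. Volumes can already be computed to high precision through Picard--Fuchs equations \cite{LMS}, and we do not claim a faster algorithm. What is new here is the completeness of the SOS certificate and its logarithmic degree. Our main tools are theorems of Kashiwara on holonomic systems.

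Section~\ref{sec:pre} fixes notation and states the results that we quote. Section~\ref{sec:pos} proves the Positivstellens\"atze, Section~\ref{sec:mom} treats moment problems, and Section~\ref{sec:app} contains the applications. Section~\ref{sec:con} discusses limitations and open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Let $\R[y]_k$ be the space of polynomials of degree at most $k$. Let $\Sigma$ be the cone of SOS polynomials, and put $\Sigma_k=\Sigma\cap\R[y]_k$. For a tuple $h=(h_1,\ldots,h_t)$, the quadratic module is $\QM h=\Sigma+h_1\Sigma+\cdots+h_t\Sigma$. In its truncation $\QM h_k$, every summand has degree at most $k$. The module is \emph{archimedean} if it contains $N-|y|^2$ for some $N>0$. It then contains every polynomial that is positive on $\{h\ge0\}$, by Putinar's theorem \cite{Put}.

A \emph{cube} is a set $B=[-R,R]^m$ with $R>0$, and $\|\cdot\|_B$ is the supremum norm on $B$. We write $T_j$ for the Chebyshev polynomials, and $T_\alpha(y)=\prod_lT_{\alpha_l}(y_l/R)$ for $\alpha\in\N^m$. Constants in $O(\cdot)$ may depend on the fixed data, such as $q$, the cube, or a system of operators. They never depend on $d$, $\eps$ or the relaxation order.

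Let $\cD$ be the Weyl algebra of differential operators with coefficients in $\R[y]$, and let $\cD_\C$ be its complexification. The formal adjoint is given by $y_l^*=y_l$, $\partial_l^*=-\partial_l$ and $(PS)^*=S^*P^*$. For a tuple $P=(P_1,\ldots,P_r)$ in $\cD$, put
\[
\cM_P=\cD_\C\Big/\sum_i\cD_\C P_i,\qquad
E[P]_k=\Big\{\sum_iP_i^*h_i: h_i\in\R[y]_k\Big\},
\]
and $E[P]=\bigcup_kE[P]_k$. A distribution $u$ is a \emph{solution} of $P$ if $P_iu=0$ for all $i$. A compactly supported distribution is determined by its values on polynomials. Hence it is a solution if and only if it annihilates $E[P]$.

\subsection{Holonomic modules}
Regularity is meant in the algebraic sense of \cite[Chapter~6]{HTT}, which includes regularity at infinity. We use the following four results.

\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} (Bernstein \cite{Ber}, Kashiwara \cite{Kas76}.) For nonconstant $q\in\R[y]$, there are $S(s)\in\cD[s]$ and a monic polynomial $\beta(s)$, all of whose roots are negative rational numbers, such that $S(s)q^{s+1}=\beta(s)q^s$.

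\item\label{H2} (\cite[Chapters~5 and~6]{HTT}.) Regular holonomicity passes to submodules, quotients, extensions and the cohomology modules of direct images. In particular, $\C[y,1/q]$ is regular holonomic. If $\cM$ is regular holonomic, then so is $\cM/\sum_{j\ne l}\partial_j\cM$, as a module in the single variable $y_l$. By Fuchs' criterion at infinity, each element of this last module is annihilated by an operator
\begin{equation}\label{eq:Fuchs}
\Lambda=\sum_{i=0}^Na_i(y_l)\partial_l^i,\qquad a_N\text{ monic},\quad \deg a_i-i\le\deg a_N-N .
\end{equation}
(Take its minimal operator over $\C(y_l)$ and multiply on the left by a suitable polynomial.)

\item\label{H3} (Kashiwara \cite{Kas75}; see \cite[Section~4.6]{HTT}.) The analytic de Rham complex of a holonomic module has constructible cohomology. Its hypercohomology on a compact semialgebraic set is therefore finite dimensional \cite[Section~8.4]{KS}.

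\item\label{H4} (Kashiwara \cite[Section~8]{Kas84}.) If $\cM_P$ is regular holonomic, then every hyperfunction solution of $P$ on $\R^m$ is a distribution.
\end{enumerate}

For a cube $B$, let $\cO(B)$ be the space of germs of holomorphic functions along $B\subseteq\C^m$, with its inductive limit topology. The hyperfunctions supported in $B$ are exactly the continuous linear functionals on $\cO(B)$ \cite[Chapter~9]{Hor}. We need no other hyperfunctions.

\section{Positivstellens\"atze with Stokes identities}\label{sec:pos}

We first work with a general tuple $P=(P_1,\ldots,P_r)$ in $\cD$, and put
\[
\Gamma_k=\Sigma_k+E[P]_k .
\]
These convex cones increase with $k$.

\begin{assum}\label{ass}
\leavevmode
\begin{enumerate}[(a)]
\item The module $\cM_P$ is regular holonomic.
\item The compactly supported distribution solutions of $P$ are spanned by nonnegative measures $\nu_1,\ldots,\nu_b$, where $b\ge0$. Each $\supp\nu_i$ contains a point that lies in none of the other supports.
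\end{enumerate}
\end{assum}

The proof has two main steps. Regularity at infinity takes the place of the archimedean condition. Regularity at finite points shows that a polynomial with vanishing integrals is exponentially close to $E[P]_k$ on a cube.

\subsection{A substitute for archimedeanness}

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass}(a), there are $R_0\ge1$ and $d_0,c\in\N$ such that the polynomial $\rho=\sum_{|\alpha|\le d_0}y^{2\alpha}$ satisfies
\[
R_0^{2j}\rho-y_l^{2j}\in\Gamma_{2j+c}\qquad(j\in\N,\ l=1,\ldots,m).
\]
\end{lemma}

\begin{proof}
Fix $l$ and apply \ref{H2} to the class of $1$. We obtain an operator $\Lambda$ as in \eqref{eq:Fuchs} with
\[
\Lambda=\sum_iS_iP_i+\sum_{j\ne l}\partial_jS_j' .
\]
Taking real parts, we may assume that all these operators are real. If $h$ depends only on $y_l$, then $\Lambda^*h=\sum_iP_i^*(S_i^*h)$. Thus $\Lambda^*y_l^n\in E[P]_{n+O(1)}$.

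Put $v=\deg a_N-N$. For $n\ge N$, the degree conditions in \eqref{eq:Fuchs} give
\[
\Lambda^*y_l^n=\sum_{i=0}^N(-\partial_l)^i(a_iy_l^n)=\sum_{j=-N}^{v}c_j(n)\,y_l^{n+j}.
\]
Here each $c_j$ is a polynomial of degree at most $N$, and $c_v$ has degree exactly $N$. The ratios $c_j(n)/c_v(n)$ are therefore bounded for large $n$.

Hence there are $d_0$ and $R_0\ge1$, which we take common to all $l$, with the following property. Modulo $E[P]_{n+O(1)}$, each power $y_l^n$ with $n>d_0$ is a combination of lower powers of $y_l$ whose coefficients have absolute sum at most $R_0$. By induction, for every $n\ge0$,
\[
y_l^n\equiv p_n(y_l)\pmod{E[P]_{n+O(1)}},\qquad \deg p_n\le d_0,\quad\|p_n\|\le R_0^n .
\]
Since $\rho\pm y_l^i\in\Sigma_{2d_0}$ for $i\le d_0$, we have $R_0^n\rho-p_n\in\Sigma_{2d_0}$. Now take $n=2j$.
\end{proof}

\begin{lemma}\label{lem:small}
In the setting of Lemma~\ref{lem:growth}, let $B=[-R,R]^m$ with $R\ge2R_0$. For $k\ge1$ and $p\in\R[y]_k$,
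\[
2^{m+1}(k+1)^m\|p\|_B\,\rho+p\ \in\ \Gamma_{O(k)} .
\]
\end{lemma}

\begin{proof}
The expansion of $p$ in the $T_\alpha$ has at most $(k+1)^m$ terms, and each coefficient is at most $2^m\|p\|_B$ in absolute value. So it suffices to show that $2\rho\pm T_\alpha\in\Gamma_{O(k)}$ for $|\alpha|\le k$.

Fix an even integer $M\ge m$. Put $t_l=T_{\alpha_l}(y_l/R)$ for $l\le m$ and $t_l=1$ for $m<l\le M$. Hurwitz's SOS form of the arithmetic-geometric mean inequality \cite{Hur} gives
\[
\frac1M\sum_{l=1}^Mt_l^M\pm T_\alpha\in\Sigma_{Mk}.
\]
It remains to show that $2\rho-t_l^M\in\Gamma_{O(k)}$. This is clear for $l>m$. For $l\le m$, write
\[
2\rho-t_l^M=(\rho-1)+\big(\rho-(2y_l/R)^{M\alpha_l}\big)+\big(1+(2y_l/R)^{M\alpha_l}-t_l^M\big).
\]
The first term is SOS. The second lies in $\Gamma_{O(k)}$ by Lemma~\ref{lem:growth}, because $2R_0\le R$. The third is a nonnegative univariate polynomial, because $|T_j(\xi)|\le\max\{1,|2\xi|^j\}$ for real $\xi$. It is therefore SOS.
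\end{proof}

\subsection{Polynomials with vanishing integrals}

\begin{prop}\label{prop:approx}
Suppose Assumption~\ref{ass} holds, and let $B$ be a cube containing the supports of the $\nu_i$. There are $A\ge1$ and $0<\theta<1$ with the following property. If $f\in\R[y]_d$ and $\int f\,\dd\nu_i=0$ for all $i$, then for each $k$ there is $e\in E[P]_k$ such that
\[
\|f-e\|_B\le A^{d+1}\theta^k\|f\| .
\]
\end{prop}

\begin{proof}
Consider the continuous linear map
\[
\Phi:\cO(B)^r\to\cO(B),\qquad \Phi(h)=\sum_iP_i^*h_i .
\]

\emph{Step 1: the cokernel of $\Phi$ is finite dimensional.}
Finitely generated modules over the Weyl algebra have finite free resolutions. So the presentation $\cD_\C^r\to\cD_\C$ of $\cM_P$ extends to such a resolution. Tensor it with the sheaf $\cO$ of holomorphic functions, viewed as a right module through $h\cdot S=S^*h$. This right module is the sheaf of holomorphic $m$-forms. We obtain a bounded complex
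\[
\cdots\longrightarrow\cO^r\xrightarrow{\ \Phi\ }\cO\longrightarrow0
\]
of sheaves, each a finite sum of copies of $\cO$, which represents the analytic de Rham complex of $\cM_P$. The cube has a basis of convex, hence Stein, neighborhoods in $\C^m$. Thus $H^j(B,\cO)=0$ for $j>0$, and the hypercohomology on $B$ is computed by sections over $B$. The last cohomology group is $\operatorname{coker}\Phi$, which is finite dimensional by \ref{H3}.

\emph{Step 2: the image of $\Phi$ consists of the germs $\phi$ with $\int\phi\,\dd\nu_i=0$ for all $i$.}
Let $W$ be a finite dimensional complement of the image. The map $(h,w)\mapsto\Phi(h)+w$ from $\cO(B)^r\oplus W$ onto $\cO(B)$ is open, by the open mapping theorem for countable inductive limits of Banach spaces. It carries the open set $\{w\ne0\}$ onto the set-theoretic complement of $\operatorname{im}\Phi$. Hence $\operatorname{im}\Phi$ is closed.

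By the Hahn--Banach theorem, $\operatorname{im}\Phi$ is the common kernel of the continuous functionals that vanish on it. These functionals are the hyperfunction solutions of $P$ supported in $B$. They are distributions by \ref{H4}, so they form the span of the $\nu_i$.

\emph{Step 3: a uniform bound.}
Let $U_n$ be the open $1/n$-neighborhood of $B$ in $\C^m$, and let $H_n$ be the Banach space of bounded holomorphic functions on $U_n$. Let $Z\subseteq H_1$ be the closed subspace on which all $\nu_i$ vanish. The spaces
\[
G_n=\{(\phi,h)\in Z\times H_n^r:\ \phi=\Phi(h)\text{ on }U_n\}
\]
are Banach spaces. By Step~2 their projections cover $Z$. By Baire's theorem one projection has nonmeager image, so it is surjective and open. Fix this $n$. If $B=[-R,R]^m$, then $\|f\|_{H_1}\le(R+1)^d\|f\|$. Therefore $f=\Phi(h)$ for some $h$ with
\[
\|h\|_{H_n^r}=O\big((R+1)^d\|f\|\big).
\]

\emph{Step 4: truncation.}
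The set $U_n$ contains a product of Bernstein ellipses around $[-R,R]$. So the Chebyshev coefficients of $h$ are $O(\vartheta^{|\alpha|}\|h\|_{H_n^r})$ for a fixed $\vartheta<1$. By Markov's inequality, derivatives of $T_\alpha$ of fixed order are bounded on $B$ by a polynomial in $|\alpha|$. Let $h^{(k)}$ be the truncation of the Chebyshev series of $h$ at total degree $k$, and fix $\theta\in(\vartheta,1)$. Then
\[
\|f-\Phi(h^{(k)})\|_B=O\big(\theta^k\|h\|_{H_n^r}\big).
\]
Since $f$ and $P$ are real, we can take $e=\Phi(\operatorname{Re}h^{(k)})$.
\end{proof}

\subsection{The Positivstellensatz}

We need one elementary construction. Let $B$ be a cube, $Y\subseteq B$ a closed set, and $\nu$ a finite nonnegative measure on $B$ whose support contains a point $u\notin Y$. Put $D=(\operatorname{diam}B)^2$. Choose $0<\eta\le D$ such that $|y-u|^2\ge\eta$ on $Y$, and let
\[
\pi(y)=\frac{D-|y-u|^2}{D-\eta/2}.
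\]
Then $\pi\ge1$ near $u$, and $0\le\pi<\theta$ on $Y$ for some $\theta\in(0,1)$. Define the \emph{peak polynomials for $(\nu,Y)$} by
\begin{equation}\label{eq:peak}
\sigma_n=\omega_n\pi^{2n},\qquad \omega_n=\Big(\int\pi^{2n}\,\dd\nu\Big)^{-1}=O(1)\qquad(n\ge1).
\end{equation}
They are squares of degree $4n$ and norm $e^{O(n)}$. They have $\nu$-integral $1$ and are $O(\theta^{2n})$ on $Y$.

\begin{theorem}\label{thm:general}
Suppose Assumption~\ref{ass} holds. There is $\kappa=\kappa(P)$ with the following property. If $0<\eps\le1$, $f\in\R[y]_d$, $\|f\|\le1$ and $\int f\,\dd\nu_i\ge\eps$ for all $i$, then
\[
f\in\Sigma_k+E[P]_k\qquad\text{for all }k\ge\kappa\big(1+d+\log(1/\eps)\big).
\]
\end{theorem}

\begin{proof}
Put $\ell=1+d+\log(1/\eps)$. Fix a cube $B$ to which both Lemma~\ref{lem:small} and Proposition~\ref{prop:approx} apply. Let
\[
\delta=\frac{\eps}{2+2\sum_i\int\rho\,\dd\nu_i},\qquad a_i=\int(f-\delta\rho)\,\dd\nu_i .
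\]
Then $\eps/2\le a_i\le e^{O(\ell)}$.

Let $\sigma_{i,n}$ be the peak polynomials for $(\nu_i,\bigcup_{j\ne i}\supp\nu_j)$. The matrix $(\int\sigma_{j,n}\,\dd\nu_i)_{i,j}$ tends to the identity exponentially fast in $n$. So for some $n=O(\ell)$, the linear system
\[
\sum_j\lambda_j\int\sigma_{j,n}\,\dd\nu_i=a_i\qquad(i=1,\ldots,b)
\]
has a solution with $|\lambda_i-a_i|\le\eps/4$ for all $i$. In particular, all $\lambda_i$ are positive. If $b=0$, this step is empty.

The polynomial
\[
f_0=f-\delta\rho-\sum_j\lambda_j\sigma_{j,n}
\]
has degree $O(\ell)$, norm at most $e^{O(\ell)}$, and integral zero against each $\nu_i$. For $N\ge\max\{1,\deg f_0\}$, Proposition~\ref{prop:approx} gives $e_N\in E[P]_N$ such that $p=f_0-e_N$ has degree $O(N)$ and $\|p\|_B\le e^{O(\ell)}\theta^N$. Since $\delta\ge e^{-O(\ell)}$, we can choose $N=O(\ell)$ so that the coefficient of $\rho$ in Lemma~\ref{lem:small} is at most $\delta$. Then $\delta\rho+p\in\Gamma_{O(\ell)}$, and
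\[
f=(\delta\rho+p)+e_N+\sum_j\lambda_j\sigma_{j,n}\in\Gamma_{O(\ell)}. \qedhere
\]
\end{proof}

By scaling, the order $O(\ell)$ also suffices for any polynomial that has degree $O(\ell)$, norm at most $e^{O(\ell)}$ and integrals at least $e^{-O(\ell)}$. We use this form below.

\subsection{Cells with arbitrary singularities}

We now construct a system $P$ from an arbitrary nonconstant polynomial $q$. This system occurs only in the proof. It is not needed to write down \eqref{eq:St}.

\begin{lemma}\label{lem:sound}
If $e\in\St q$ and $\Omega$ is a bounded cell of $q$, then $\int_\Omega e\,\dd y=0$.
\end{lemma}

\begin{proof}
Let $e=F(0,y)$ with $F,V,k$ as in \eqref{eq:St}. For real $s>k+1$, the field $|q|^sq^{-k}V$ on $\Omega$, extended by zero, is $C^1$ and has compact support. Its divergence on $\Omega$ is $F|q|^s$. Hence
\[
\int_\Omega F(s,y)|q(y)|^s\,\dd y=0\qquad(s>k+1).
\]
The left side is holomorphic for $\operatorname{Re}s>0$, so it vanishes there. Let $s\downarrow0$ and use dominated convergence.
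\end{proof}

\begin{prop}\label{prop:system}
For every nonconstant $q\in\R[y]$, there is a tuple $P$ satisfying Assumption~\ref{ass} whose measures $\nu_i$ are the Lebesgue measures of the bounded cells, and such that $E[P]_k\subseteq\St q_{k+O(1)}$.
\end{prop}

\begin{proof}
Consider the $\cD[s]$-module $\cF=\R[s,y,1/q]\,q^s$ and its submodule $\cN=\cD[s]\,q^s$. The ring $\cD[s]$ is noetherian, so the annihilator of $q^s$ has finitely many generators $P_1(s),\ldots,P_r(s)$. Put $P_i=P_i(0)$ and $I=\sum_i\cD P_i$. Then $\cD/I\cong\cN/s\cN$.

\emph{The inclusion.}
For any differential operator $S$, the Leibniz rule writes $h\,Su-(S^*h)u$ as the divergence of a bilinear differential expression in $h$ and $u$. Apply this with $S=P_i(s)$, $u=q^s$ and $h\in\R[y]_k$. We get
\[
(P_i(s)^*h)\,q^s=\dv(q^{s-c}V)
\]
for a fixed $c\in\N$ and some $V\in\R[s,y]^m$ of degree $k+O(1)$. For a suitable $k'=k+O(1)$, the pair $(P_i(s)^*h,\ q^{k'-c}V)$ satisfies \eqref{eq:St} and its degree bounds at order $k'$. Thus $P_i^*h\in\St q_{k'}$. By Lemma~\ref{lem:sound}, the Lebesgue measure of each bounded cell is a solution of $P$.

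\emph{Condition (a).}
Let $\cN'\subseteq\cF'$ be obtained by inverting all polynomials in $s$ that do not vanish at $0$. By \ref{H1},
\[
\beta(s-j)\,q^{s-j}=S(s-j)\,q^{s-j+1}\qquad(j\ge1).
\]
Only finitely many of the polynomials $\beta(s-j)$ vanish at $s=0$. Hence there is one $a\in\N$ such that $s^aq^{s-j}\in\cN'$ for all $j$. This gives $s^a\cF'\subseteq\cN'$. Consequently $\cN/s\cN=\cN'/s\cN'$ is a quotient of
\[
\cN'/s^{a+1}\cF'\ \subseteq\ \cF'/s^{a+1}\cF' .
\]
The module on the right is filtered by the powers of $s$, with $a+1$ quotients isomorphic to $\R[y,1/q]$. After complexifying, \ref{H2} shows that $\cM_P$ is regular holonomic.

\emph{Condition (b).}
Let $u$ be a compactly supported distribution solution. The operator $q\partial_l-s(\partial_lq)$ annihilates $q^s$, so $q\partial_l\in I$. Thus $u$ is constant on each cell, and it is zero on the unbounded cells. After subtracting a combination of the $\nu_i$, we may assume that $u$ is supported in $\{q=0\}$. Since $u$ has finite order, $q^Nu=0$ for some $N\ge1$.

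Iterating \ref{H1} gives $S_N(s)\in\cD[s]$ such that
\[
\beta(s)\beta(s+1)\cdots\beta(s+N-1)-S_N(s)\,q^N
\]
annihilates $q^s$. Its value at $s=0$ lies in $I$, so $\beta(0)\cdots\beta(N-1)\,u=0$. The roots of $\beta$ are negative, and hence $u=0$. Finally, a point of one cell does not lie in the closure of any other cell.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) follows from Theorem~\ref{thm:general} and Proposition~\ref{prop:system}. If $f$ has positive integral over every bounded cell, then so does $f-\delta$ for some $\delta>0$. Applying (ii) to a multiple of $f-\delta$ gives $f=(\sigma+\delta)+e$, and $\sigma+\delta$ is a nonzero SOS. The converse follows from Lemma~\ref{lem:sound}, because a nonzero SOS polynomial has positive integral over each bounded cell.
\end{proof}

Taking $f=-1$ gives an algebraic certificate for a topological property.

\begin{corollary}
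A nonconstant polynomial $q$ has no bounded cell if and only if $-1\in\Sigma+\St q$.
\end{corollary}

Next let $q_1,\ldots,q_t$ be nonconstant polynomials, and suppose that
\begin{equation}\label{eq:Q}
Q=\{y\in\R^m:q_1(y)\ge0,\ldots,q_t(y)\ge0\}\ \text{ is compact},\qquad q=q_1\cdots q_t .
\end{equation}
Call a cell of $q$ \emph{inner} if all $q_j$ are positive on it. The inner cells are bounded, and their union is $Q$ up to a null set.

\begin{corollary}\label{cor:local}
In the setting \eqref{eq:Q}, let $0<\eps\le1$, $f\in\R[y]_d$ and $\|f\|\le1$. If $f$ has integral at least $\eps$ over each inner cell, then
\[
f\in\QM{q_1,\ldots,q_t}_k+\St q_k\quad\text{for some }k=O\big(1+d+\log(1/\eps)\big).
\]
\end{corollary}

\begin{proof}
Put $\ell=1+d+\log(1/\eps)$, and let $B$ be a cube containing all bounded cells. For each bounded cell $\Omega$ that is not inner, choose $q_\Omega\in\{q_1,\ldots,q_t\}$ that is negative on $\Omega$. Let $\sigma_{\Omega,n}$ be the peak polynomials for $(|q_\Omega|\mathbf 1_\Omega\,\dd y,\ B\setminus\Omega)$. With $\lambda=1+\int_B|f|\,\dd y$, put
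\[
\tilde f=f-\lambda\sum_\Omega\sigma_{\Omega,n}\,q_\Omega .
\]
The summand indexed by $\Omega$ raises the integral over $\Omega$ by $\lambda$. It changes the integrals over the other bounded cells by $O(\lambda\theta^{2n})$, for a fixed $\theta<1$. So for some $n=O(\ell)$, the polynomial $\tilde f$ has integral at least $\eps/2$ over every bounded cell. It has degree $O(\ell)$ and norm at most $e^{O(\ell)}$. Apply Theorem~\ref{thm:main} to $\tilde f$.
\end{proof}

\subsection{The nonsingular case}

Call a nonconstant polynomial $q$ \emph{nonsingular} if $q$ and $\nabla q$ have no common zero in $\C^m$.

\begin{prop}\label{prop:smooth}
Let $q$ be nonsingular. Assumption~\ref{ass} holds in the following two cases.
\begin{enumerate}[(i)]
\item $P=(q\partial_1,\ldots,q\partial_m)$, and the $\nu_i$ are the Lebesgue measures of the bounded cells. Here $E[P]$ is the space of ordinary Stokes polynomials.
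\item $P$ consists of $q$ and the fields $(\partial_iq)\partial_j-(\partial_jq)\partial_i$, and the $\nu_i$ are the surface measures of the compact components of $\{y\in\R^m:q(y)=0\}$, divided by $|\nabla q|$.
\end{enumerate}
\end{prop}

\begin{proof}
Equality of left ideals can be checked on the Zariski open sets $\{q\ne0\}$ and $\{\partial_lq\ne0\}$, which cover $\C^m$. On $\{\partial_1q\ne0\}$, use the local coordinates $(q,y_2,\ldots,y_m)$, with dual vector fields $\xi_1,\ldots,\xi_m$. The sets $\{\partial_lq\ne0\}$ for other $l$ are treated in the same way.

(i) On $\{q\neq0\}$, the annihilator of $q^s$ is generated by the operators $q\partial_l-s(\partial_lq)$. On $\{\partial_1q\ne0\}$, it is generated by $q\xi_1-s,\xi_2,\ldots,\xi_m$. Indeed, modulo these operators every element reduces to $\sum_ia_i(y)\xi_1^i$, and this annihilates $q^s$ only if all $a_i$ vanish. Moreover, $\xi_l=\xi_1(q\xi_l)-\xi_l(q\xi_1)$ for $l\ge2$. So the $q\partial_l$ generate the ideal $I$ in the proof of Proposition~\ref{prop:system}, and Assumption~\ref{ass} depends only on this ideal.

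(ii) On $\{q\neq0\}$, the tuple $P$ generates the unit ideal. On $\{\partial_1q\ne0\}$, it generates the same left ideal as $q,\xi_2,\ldots,\xi_m$. Hence $1\mapsto1/q$ induces an isomorphism $\cM_P\cong\C[y,1/q]/\C[y]$, and \ref{H2} gives condition (a). In the same coordinates, each solution is locally a constant multiple of the Dirac distribution $\delta(q)$. This gives condition (b).
\end{proof}

Let $m\ge2$, and let $\omega=\dd y_1\cdots\dd y_m/\dd q$ be the residue form on the hypersurface $q=0$. If $\eta$ is the wedge product of the $\dd y_l$ with $l\ne i,j$, then
\[
\dd(h\eta)=\pm\big((\partial_iq)\partial_jh-(\partial_jq)\partial_ih\big)\,\omega .
\]
So in case (ii), the form $e\omega$ is exact for every $e\in E[P]$. Theorem~\ref{thm:general} gives the following.

\begin{corollary}\label{cor:deRham}
Let $m\ge2$ and let $q$ be nonsingular. Orient its real zero set by $\omega$. Every real algebraic $(m-1)$-form on $q=0$ that has positive integral over each compact real component is cohomologous to $\sigma\omega$ for some $\sigma\in\Sigma$.
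\end{corollary}

\subsection{Some illustrative examples}

\begin{example}\label{ex:sharp}
Let $m=1$ and $q=1-y^4$. The only bounded cell is $(-1,1)$. The identity
\[
\tfrac9{20}-y^2=\big(y^2-\tfrac12\big)^2+\tfrac15\,(yq)'
\]
proves that the left side has positive integral over this cell, although it changes sign there.

Now let $f=y^2-\frac13+\eps$ with $0<\eps\le\frac13$. Suppose that $f=\sigma+e$ with $\sigma\in\Sigma_k$ and $e\in\St q$. Then $\int_{-1}^1\sigma\,\dd y=2\eps$. Since $q(\mathrm iy)=q(y)$, substitution in \eqref{eq:St} shows that the real and imaginary parts of $e(\mathrm iy)$ lie in $\St q$. Hence
\[
\int_{-1}^1\sigma(\mathrm iy)\,\dd y=\int_{-1}^1f(\mathrm iy)\,\dd y=-\tfrac43+2\eps .
\]
As $\sigma\ge0$, its $j$th Legendre coefficient is at most $(2j+1)\eps$ in absolute value. The $j$th Legendre polynomial is bounded by $(1+\sqrt2)^j$ on the segment $[-\mathrm i,\mathrm i]$. Therefore
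\[
\tfrac13\le(k+1)^2(1+\sqrt2)^k\,\eps .
\]
So the order $\log(1/\eps)$ in Theorem~\ref{thm:main} cannot be lowered.
\end{example}

\begin{example}\label{ex:singular}
Let $p=y_1^4+y_2^5+y_1y_2^4$ (Reiffen's curve), and let $q=(1-y_1^2-y_2^2)\,p$. For small $\delta>0$, the polynomial $f=y_1^2+y_2^2-\delta$ has positive integral over each bounded cell. Thus $f\in\Sigma+\St q$. We claim that $f$ is not of the form $\sigma+\dv V$, with $\sigma$ SOS and $V$ a polynomial field such that $q$ divides $V\cdot\nabla q$.

Such a field satisfies $V\cdot\nabla p=hp$ for a polynomial $h$. The terms of degrees $3$ and $4$ show that $V(0)=0$, that the linear part of $V$ has the form $(a_1y_1,\ a_2y_1+a_3y_2)$, and that $h(0)=4a_1$. The coefficients of $y_1^2y_2^3$, $y_2^5$ and $y_1y_2^4$ then give
\[
a_2=0,\qquad5a_3=4a_1,\qquad4a_3=3a_1 .
\]
So $a_1=a_3=0$ and $(\dv V)(0)=0$. Since $f(0)<0$, the claim follows. Tangent vector fields therefore cannot replace the identities \eqref{eq:St}.
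\end{example}

\section{Moment problems with Stokes identities}\label{sec:mom}

A multisequence $z=(z_\alpha)_{\alpha\in\N^m}$ has the Riesz functional $\mathscr R_z:y^\alpha\mapsto z_\alpha$ and the moment matrix $\mathrm H[z]=(z_{\alpha+\alpha'})$. For $m\ge2$, the condition $\mathrm H[z]\succeq0$ alone does not guarantee a representing measure. It does so in the presence of a regular holonomic system.

\subsection{The full moment problem}

\begin{theorem}\label{thm:full}
Suppose Assumption~\ref{ass}(a) holds. Then $\mathrm H[z]\succeq0$ and $\mathscr R_z=0$ on $E[P]$ if and only if $z$ is represented by a compactly supported nonnegative measure that solves $P$. If Assumption~\ref{ass}(b) also holds, these measures are exactly the sums $\sum_ic_i\nu_i$ with all $c_i\ge0$.
\end{theorem}

\begin{proof}
The moments of such a measure clearly satisfy both conditions. Conversely, the two conditions and Lemma~\ref{lem:growth} give
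\[
\mathscr R_z(y_l^{2j})\le R_0^{2j}\,\mathscr R_z(\rho)\qquad\text{for all }j,l .
\]
So $z$ satisfies the multivariate Carleman condition. By Nussbaum's theorem \cite[Section~14.4]{Sch}, it has a representing measure. The same estimate confines the support to $[-R_0,R_0]^m$. The measure annihilates $E[P]$, so it solves $P$. Under (b), it equals $\sum_ic_i\nu_i$ for some real numbers $c_i$. Restricting to a small ball that has positive $\nu_i$-measure and misses the other supports shows that $c_i\ge0$.
\end{proof}

\subsection{The truncated moment problem}

The condition $\mathscr R_z\ge0$ on $\Gamma_k$ involves only finitely many entries of $z$. It consists of one linear matrix inequality and finitely many linear equations.

\begin{theorem}\label{thm:trunc}
Suppose Assumption~\ref{ass} holds. There is $\kappa=\kappa(P)$ with the following property. Let $0<\eps\le1$ and $k\ge\kappa(1+d+\log(1/\eps))$. If $\mathscr R_z\ge0$ on $\Gamma_k$, then there are $c_1,\ldots,c_b\ge0$ such that
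\[
\Big|z_\alpha-\sum_ic_i\int y^\alpha\,\dd\nu_i\Big|\le\eps z_0\qquad\text{for all }|\alpha|\le d .
\]
\end{theorem}

\begin{proof}
The moment vectors of the $\nu_i$ up to degree $d$ generate a closed polyhedral cone. By duality, the distance from $(z_\alpha)_{|\alpha|\le d}$ to this cone in the maximum norm is
\[
\max\Big\{-\mathscr R_z(f):\ f\in\R[y]_d,\ \|f\|\le1,\ \int f\,\dd\nu_i\ge0\text{ for all }i\Big\}.
\]
For each such $f$, the polynomial $(f+\eps)/2$ has norm at most $1$, and its integrals are at least a fixed positive multiple of $\eps$. If $\kappa$ is large enough, Theorem~\ref{thm:general} gives $f+\eps\in\Gamma_k$. Hence $-\mathscr R_z(f)\le\eps z_0$.
\end{proof}

Lemma~\ref{lem:sound} and Proposition~\ref{prop:system} now give the following.

\begin{corollary}\label{cor:moment}
Let $q$ be nonconstant. The multisequences $z$ with $\mathrm H[z]\succeq0$ and $\mathscr R_z=0$ on $\St q$ form a simplicial cone. Its extreme rays are generated by the Lebesgue moment sequences of the bounded cells, so its dimension is the number of these cells. For these measures, Theorem~\ref{thm:trunc} holds with $\Sigma_k+\St q_k$ in place of $\Gamma_k$.
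\end{corollary}

\section{Integration and Semi-Infinite Optimization}\label{sec:app}

Throughout this section, $Q$ and $q$ are as in \eqref{eq:Q}. Let $B=[-R,R]^m$ be a cube containing $Q$, and put $\chi=(R^2-y_1^2,\ldots,R^2-y_m^2)$.

\subsection{Volumes and moments}

For $f\in\R[y]$, consider the SDP
\begin{equation}\label{eq:SDP}
\left\{
\begin{array}{rl}
\gamma_k(f)\coloneqq\inf & \displaystyle\int_Bw\,\dd y\\[2mm]
\text{s.t.} & w-f\in\QM{q_1,\ldots,q_t}_k+\St q_k,\\[1mm]
& w\in\QM{\chi,-q_j}_k\quad(j=1,\ldots,t).
\end{array}\right.
\end{equation}
Its data are rational if $f$, $R$ and the $q_j$ are rational. For fixed $Q$, its size is polynomial in $k$.

\begin{theorem}\label{thm:volume}
There is $\kappa$, depending only on $q_1,\ldots,q_t$ and $B$, such that
\[
0\le\gamma_k(f)-\int_Qf\,\dd y\le\eps
\]
whenever $0<\eps\le1$, $f\in\R[y]_d$, $\|f\|\le1$ and $k\ge\kappa(1+d+\log(1/\eps))$. In particular, the bounds
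\[
-\gamma_k(-f)\le\int_Qf\,\dd y\le\gamma_k(f)
\]
converge exponentially in $k$ for each fixed $f$.
\end{theorem}

\begin{proof}
A feasible $w$ satisfies $\int_Qw\ge\int_Qf$ by Lemma~\ref{lem:sound}, and $w\ge0$ on $B\setminus Q$. This proves the first inequality.

For the second, put $\ell=1+d+\log(1/\eps)$. For each inner cell $\Omega$, let $a_\Omega=\int_\Omega f\,\dd y$. Let $\sigma_{\Omega,n}=\omega_{\Omega,n}\pi_\Omega^{2n}$ be the peak polynomials \eqref{eq:peak} for $(\mathbf 1_\Omega\,\dd y,\ B\setminus\Omega)$, with a common $\theta<1$. Choose $n=O(\ell)$ such that
\begin{equation}\label{eq:tail}
\sum_\Omega|a_\Omega|\,\omega_{\Omega,n}\,\theta^{2n}\le\eps/2,
\end{equation}
and put
\[
w=\eps+\sum_\Omega a_\Omega\sigma_{\Omega,n}.
\]

The set $B\cap\{q_j\le0\}$ misses $\Omega$. So Putinar's theorem gives $\theta^2-\pi_\Omega^2\in\QM{\chi,-q_j}$, in a degree independent of $f$ and $\eps$. Consequently
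\[
\theta^{2n}-\pi_\Omega^{2n}=(\theta^2-\pi_\Omega^2)\sum_{i=0}^{n-1}\theta^{2(n-1-i)}\pi_\Omega^{2i}\ \in\ \QM{\chi,-q_j}_{O(n)} .
\]
Together with \eqref{eq:tail}, this shows that $w\in\QM{\chi,-q_j}_{O(\ell)}$ for each $j$.

By \eqref{eq:tail}, we also have $\int_\Omega(w-f)\,\dd y\ge\frac\eps2\vol\Omega$ for each inner cell. The polynomial $w-f$ has degree $O(\ell)$ and norm at most $e^{O(\ell)}$. So Corollary~\ref{cor:local} shows that $w$ is feasible at some order $O(\ell)$. Finally, \eqref{eq:tail} gives
\[
\int_Bw\,\dd y\le\int_Qf\,\dd y+\tfrac32\,\eps\vol B .
\]
Rescaling $\eps$ by a constant completes the proof.
\end{proof}

Up to a null set, every bounded semialgebraic set is a finite union of sets \eqref{eq:Q} whose pairwise intersections are null. Its Lebesgue moments therefore have exponentially convergent SDP bounds as well.

We compare \eqref{eq:SDP} with the volume hierarchy that uses ordinary Stokes constraints \cite{Las17}. In SOS form, its value is
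\[
\gamma_k^{\rm ord}=\inf\Big\{\int_Bw\,\dd y:\ w\in\QM\chi_k,\ \ w-1-\dv(qV)\in\QM{q_1,\ldots,q_t}_k\Big\},
\]
where $V$ ranges over $\R[y]_k^m$.

\begin{prop}\label{prop:ordinary}
\leavevmode
\begin{enumerate}[(i)]
\item If $t=1$ and $q$ is nonsingular, then $\gamma_k^{\rm ord}$ converges exponentially to $\vol Q$.
\item Suppose that some $u\in Q$ in the interior of $B$ satisfies $q_1(u)=q_2(u)=0$ and $\nabla q_1(u)\ne0$. Then there is $c>0$ such that $\gamma_k^{\rm ord}\ge\vol Q+ck^{-2m}$ for all $k\ge1$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By Proposition~\ref{prop:smooth}(i) and Theorem~\ref{thm:general}, the proofs of Corollary~\ref{cor:local} and Theorem~\ref{thm:volume} work with ordinary Stokes polynomials. For $f=1$, all $a_\Omega$ are positive, so the polynomial $w$ constructed there is SOS.

(ii) Both $q$ and $\nabla q$ vanish at $u$, so each feasible $w$ has $w(u)\ge1$. Choose a closed ball $\Delta\subseteq B\cap\{q_1\le0\}$ of positive radius that contains $u$. We have $w\ge0$ on $B$, and Markov's inequality gives $\max_\Delta|\nabla w|=O(k^2\max_\Delta w)$. So $w\ge\frac12$ on a subset of $\Delta$ of volume at least $2ck^{-2m}$, for a fixed $c>0$. The set $\Delta\cap Q$ is null, and $\int_Qw\,\dd y\ge\vol Q$. The claim follows.
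\end{proof}

\subsection{Universal quantifiers without moments}

Let $c$ be a tuple in $\R[x]$, where $x=(x_1,\ldots,x_n)$, and let $g$ be a tuple in $\R[x,y]$. Consider
\[
K=\{x\in\R^n:\ c(x)\ge0,\ \ g(x,y)\ge0\ \ \forall y\in Q\}.
\]
Let $M_k$ be the cone of all polynomials $\sigma(x)+\int_Bw(x,y)\,\dd y$ such that $\sigma\in\QM c_k\subseteq\R[x]$ and
\begin{align*}
&w\in\QM{g,q_1,\ldots,q_t}_k+\R[x]_k\otimes\St q_k,\\
&w\in\QM{\chi,-q_j}_k\quad(j=1,\ldots,t).
\end{align*}
The quadratic modules in these two conditions are taken in $\R[x,y]$. Membership in $M_k$ is an SDP in which no moment of $Q$ occurs.

\begin{theorem}\label{thm:UQ}
Suppose that $Q$ in \eqref{eq:Q} is nonempty and is the closure of its interior, and that $\QM c$ is archimedean. Let $\nu$ be the Lebesgue measure on $Q$.
\begin{enumerate}[(i)]
\item Every element of $M_k$ is nonnegative on $K$.
\item If $f$ has a representation \eqref{eq:HKN}, with $\sigma$ allowed to lie in $\QM c$, then there is $\kappa_f$ such that $f+\eps\in M_k$ for all $0<\eps\le1$ and $k\ge\kappa_f(1+\log(1/\eps))$.
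\item Every polynomial that is positive on $K$ lies in some $M_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x\in K$. The first condition on $w$ gives $\int_Qw(x,y)\,\dd y\ge0$. The others give $w(x,\cdot)\ge0$ on $B\setminus Q$.

(ii) In this part, constants may depend on the given representation. Put $G=\sum_j\tau_jg_j$. Since $4x^\alpha=(1+x^\alpha)^2-(1-x^\alpha)^2$, we can write
\[
G=\sum_{i=1}^Np_i(x)^2\phi_i(y).
\]
By archimedeanness, there is $A\ge1$ such that $A-p_i^2\in\QM c$ for all $i$. Theorem~\ref{thm:volume} gives polynomials $w_i$, feasible in \eqref{eq:SDP} for $\phi_i$ at order $O(1+\log(1/\eps))$, such that
\[
0\le\eta_i\coloneqq\int_Bw_i\,\dd y-\int_Q\phi_i\,\dd y\le\frac{\eps}{NA}.
\]
The polynomial $w=\sum_ip_i^2w_i=G+\sum_ip_i^2(w_i-\phi_i)$ satisfies the conditions that define $M_k$, for some $k=O(1+\log(1/\eps))$. Moreover,
\[
f+\eps=\sigma+\Big(\eps-\sum_i\eta_ip_i^2\Big)+\int_Bw\,\dd y ,
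\]
and the term in parentheses lies in $\QM c$ in a degree independent of $\eps$.

(iii) The set $K$ is compact, so $f-\eps>0$ on $K$ for some $\eps\in(0,1]$. The measure $\nu$ has compact support equal to $Q$. So \cite[Theorem~3.4]{HKN}, applied to the tuple $(c,g)$, gives $f-\eps$ a representation as in (ii). Now apply (ii).
\end{proof}

Under these hypotheses, if $K\neq\varnothing$, the values $\sup\{\gamma:f-\gamma\in M_k\}$ increase to the minimum of the semi-infinite program $\min_Kf$.

\section{Conclusions and Discussions}\label{sec:con}

Strict positivity of the integrals of a polynomial over the bounded cells of $q$ can always be certified by one sum of squares and one identity \eqref{eq:St}. For fixed $q$, the degree needed is linear in the degree of the polynomial and logarithmic in the inverse of the normalized margin. Dually, positivity and these identities determine the Lebesgue moments up to one weight per cell, and finitely many of them do so with exponentially small error. This yields the hierarchy \eqref{eq:SDP} and the certificates of Theorem~\ref{thm:UQ}.

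Several questions remain. Our constant $\kappa$ is not effective, because Proposition~\ref{prop:approx} uses Baire's theorem. In particular, we prove no complexity bound when $q$ or $m$ varies. Can $\kappa$ be bounded in terms of the degree and bit size of $q$? Lower dimensional sets are covered here only in the case of nonsingular hypersurfaces, and it would be useful to have explicit systems satisfying Assumption~\ref{ass} for the others. Finally, the Gaussian measure satisfies a holonomic system that is irregular at infinity, and Lemma~\ref{lem:growth} fails for it. Rates for such systems would extend the present results to unbounded quantifier sets.

\end{document}
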